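\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbH}{\mathbb H}
\newcommand{\calP}{\mathcal P}
\newcommand{\calX}{\mathcal X}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\KL}{\mathrm D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\seeproof}[1]{\noindent\emph{Proof.} Appendix~\ref{#1}.\medskip}

\title{Two bets suffice for optimal non-partitioned\\ sequential change detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

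\begin{document}
\maketitle

\begin{abstract}
We revisit sequential detection of a change between two unknown laws $P$ and $Q$ in a class $\calP$. Saha and Ramdas showed that an infimum of aggregated point-null e-processes attains the optimal delay rate $\KL(Q\|P)$, provided that $\calP$ has a countable local REGROW witness basis. We give a short proof from the Donsker--Varadhan formula and the law of large numbers. One bounded function splits the candidate no-change laws into two half-spaces. Betting on that function after the change rejects one half-space, and betting against it before the change rejects the other. The resulting delay bounds, under average run length (ARL) or probability-of-false-alarm (PFA) control, hold for every class of laws on a Polish space. When a witness basis is given, we also recover the original theorem with its exact constants.
\end{abstract}

\section{Introduction}

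Let $\calP$ be a nonempty class of Borel probability laws on a Polish space $\calX$. We observe independent variables with
\[
 X_1,\ldots,X_T\sim P,\qquad X_{T+1},X_{T+2},\ldots\sim Q,
\]
where the changepoint $T$ and the distinct laws $P,Q\in\calP$ are unknown. An alarm should come soon after $T$, and should be rare under
\[
 H_0:\quad X_1,X_2,\ldots\ \text{are i.i.d.\ with some law }R\in\calP.
\]
This sequential change detection (SCD) problem is called \emph{non-partitioned}, because any member of $\calP$ may occur on either side of the change.

\citet{SR26} start an e-process against each candidate $R$ at each time, and stop once the summed evidence against every candidate is large. Their main result (Theorem~6.13, with Corollaries~6.14 and~6.15) is that the e-processes can be chosen, without knowledge of $P$ or $Q$, so that late changes are detected at rate $\KL(Q\|P)$. The difficulty is that the evidence must grow uniformly in $R$. They handle a weakly compact neighborhood of $P$ with an existence theorem of \citet{RR26}, and they assume that a suitable e-process exists for its exterior.

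Our idea is to replace the neighborhood by a half-space. Write $Rg=\int g\,dR$. The bet $g(X)/Rg$ depends on $R$ only through the number $Rg$, so one law of large numbers controls it on the whole set $\{R:Rg\le b\}$. The complement of this set is again a half-space, and is controlled in the same way by the function $m-g$, for a large constant $m$. Uniformity in $R$ then needs no further argument.

\subsection{Performance metrics}

Stopping times refer to $\calF_t=\sigma(X_1,\ldots,X_t)$. We write $\bbP_R^\infty$ for the i.i.d.\ law with marginal $R$, and $\bbP_{P,Q}^T$ for the law with a change after time $T$. False alarms are measured by
\[
 \mathrm{ARL}(\tau)=\inf_{R\in\calP}\E_R^\infty\tau
 \qquad\text{or}\qquad
 \mathrm{PFA}(\tau)=\sup_{R\in\calP}\bbP_R^\infty(\tau<\infty).
\]
Delay is measured by bounds on $\tau-T$ that hold with probability tending to one, or by the conditional average detection delay (CADD), $\E_{P,Q}^T[\tau-T\mid\tau>T]$. Throughout,
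\[
 I^*=\KL(Q\|P),\qquad L_\alpha=\log(1/\alpha),\qquad 0<\alpha<1,
\]
and $P,Q$ stay fixed as $\alpha\downarrow0$.

\subsection{Background and related works}

\paragraph{E-processes.}
An e-process for a class $K$ is a nonnegative adapted process whose mean at any stopping time is at most one under every $\bbP_R^\infty$, $R\in K$. For weakly compact $K$, \citet{RR26} construct one that grows at rate $\inf_{R\in K}\KL(S\|R)$ under every $S\notin K$. This is an asymptotic form of the relative growth optimality (REGROW) of \citet{GHK24}. Their proof uses countable covers and Csisz\'ar's nonasymptotic Sanov bound. We do not use their theorem, but we borrow its device of summing fixed-sample evidence over sample sizes with summable weights.

Our bets are of familiar kinds. Linear bets on a bounded mean are studied by \citet{WR24}, and bets derived from variational formulas by \citet{ShR24}. \citet{R26} and \citet{DS26} use countable families of bounded bets to attain optimal rates against alternatives outside the null class.

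\paragraph{E-detectors.}
An e-detector is a nonnegative adapted process with $\E_R^\infty D_\sigma\le\E_R^\infty\sigma$ for all null laws $R$ and stopping times $\sigma$. \citet{SRR24} introduced this notion and built Shiryaev--Roberts (SR) type examples by adding up restarted e-processes.

\paragraph{Non-partitioned SCD.}
The closest work is \citet{SR26}. The form of the detector is theirs. So is the plan of rejecting some candidates from start $T+1$ and the rest from start $1$, with monotonicity preserving the earlier evidence. Their proof for bounded means (Theorem~4.2) already uses a single post-change bet for all nearby means. In effect, we reduce the general problem to a bounded-mean problem for $g(X)$.

\citet{BR26} obtain the sharp KL constant for unrestricted pre- and post-change laws, so the attainability of that constant without a model is already known. Their detectors are different. They use randomized conformal p-values and learned scores, and the analysis studies how those p-values behave after a change. The argument below needs neither ranks nor estimation.

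\subsection{Our contribution}

\begin{itemize}
\item We prove the late-change delay bound using an explicit finite sum of bets. The only substantial inputs are the Donsker--Varadhan formula and the law of large numbers. The REGROW existence theorem, the adjusters, the weak neighborhoods and the witness basis of the original proof are not needed.
\item The ARL and PFA delay bounds of \citet{SR26} follow for every class $\calP$. We also obtain a CADD bound, and we verify the measurability of the detector, which they assume.
\item Their Theorem~6.13 measures the required pre-change sample by a constant defined through the witness basis. A short supplement recovers this constant, and hence their full statement.
\end{itemize}

Section~\ref{sec:method} defines the detector, and Section~\ref{sec:upper} bounds its delay. Section~\ref{sec:lower} recalls the matching lower bound. The appendices contain all proofs, and the central argument is in Appendix~\ref{app:growth}.

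\section{Method}\label{sec:method}

\subsection{A countable family of bets}

Every Polish space is homeomorphic to a Borel subset of the compact cube $\bbH=[0,1]^{\mathbb N}$ \citep[Theorem~4.14]{K95}. We therefore take $\calX\subseteq\bbH$. Viewing laws on $\calX$ as laws on $\bbH$ does not change their divergences. The Donsker--Varadhan formula \citep[Lemma~6.2.13]{DZ98} states that, for all laws $S,R$ on $\bbH$,
\[
 \KL(S\|R)=\sup_{f\in C(\bbH)}\{Sf-\log Re^f\}.
\]
Let $\calG=\{g_1,g_2,\ldots\}$, with $g_1=1$, list the polynomials in finitely many coordinates that have rational coefficients and are strictly positive on $\bbH$. Each $\log g_k$ is bounded and continuous. By the Stone--Weierstrass theorem, each $e^f$ is a uniform limit of members of $\calG$. Hence
\begin{equation}\label{eq:dv}
 \KL(S\|R)=\sup_{g\in\calG}\{S\log g-\log Rg\}.
\end{equation}

For $R\in\calP$ and a start $s\ge1$, put $M_{s:t}^R=1$ for $t<s$, and
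\begin{equation}\label{eq:M}
 M_{s:t}^R=\sum_{n=1}^{t-s+1}\frac1{n^2(n+1)}\sum_{k=1}^{n}\ \prod_{i=s}^{s+n-1}\frac{g_k(X_i)}{Rg_k},
 \qquad t\ge s.
\end{equation}
Each product has mean one under $\bbP_R^\infty$, and $\sum_{n\ge1}1/(n(n+1))=1$. This gives the following property.
\begin{itemize}
\item[(M)] For $t\ge s$, $M_{s:t}^R$ is nonnegative, is nondecreasing in $t$, and equals $M_{1:t-s+1}^R$ evaluated at $X_s,\ldots,X_t$. Its limit satisfies $\E_R^\infty M_{s:\infty}^R\le1$.
\end{itemize}

\subsection{SR-style detectors for ARL and PFA control}

Given deterministic weights $w_s\in(0,1]$, which may depend on $\alpha$, define
\begin{equation}\label{eq:D}
 D_t^w=\inf_{R\in\calP}\sum_{s=1}^tw_sM_{s:t}^R,
 \qquad
 \tau_\alpha^w=\inf\{t\ge1:D_t^w\ge1/\alpha\}.
\end{equation}
The finite sum \eqref{eq:M} is continuous in the data. Thus $D_t^w$, and any infimum of $M_{s:t}^R$ over a set of candidates, is upper semicontinuous and therefore measurable.

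We write $\tau_\alpha^{\mathrm{ARL}}$ when $w_s\equiv1$. We write $\tau_\alpha^{\mathrm{PFA}}$ when $w_s=\pi_s$ for a fixed positive sequence with $\sum_s\pi_s\le1$.

\begin{theorem}[ARL and PFA control]\label{thm:valid}
Let $R\in\calP$. Each $(M_{s:t}^R)_t$ is an $s$-delay e-process, meaning that $\E_R^\infty[M_{s:\sigma}^R\mid\calF_{s-1}]\le1$ for all stopping times $\sigma$. The statistic $D^w$ is an e-detector when $w_s\equiv1$, and an e-process when $w_s=\pi_s$. For every integer $N\ge1$,
\[
 \E_R^\infty\tau_\alpha^{\mathrm{ARL}}\ge1/\alpha,\qquad
 \bbP_R^\infty(\tau_\alpha^{\mathrm{ARL}}\le N)\le\alpha N,\qquad
 \bbP_R^\infty(\tau_\alpha^{\mathrm{PFA}}<\infty)\le\alpha.
\]
\end{theorem}
\seeproof{app:valid}

\section{Detection delay upper bound for general \texorpdfstring{$\calP$}{P}}\label{sec:upper}

\subsection{Uniform growth from two bets}

\begin{definition}[Rejection rate]
A set $K\subseteq\calP$ is \emph{rejected at rate $r$ under $S$} if
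\[
 \bbP_S^\infty\Bigl(\inf_{R\in K}M_{1:n}^R\ge e^{rn}\Bigr)\longrightarrow1
 \qquad(n\to\infty).
\]
\end{definition}

This property passes to subsets and to finite unions.

\begin{lemma}[One bet rejects a half-space]\label{lem:half}
Let $S$ be a law on $\calX$, let $g\in\calG$ and $b>0$, and let $r<S\log g-\log b$. Then $\{R\in\calP:Rg\le b\}$ is rejected at rate $r$ under $S$.
\end{lemma}
\seeproof{app:growth}

\begin{theorem}[Two bets reject every candidate]\label{thm:growth}
Let $\calP$ be arbitrary, let $P,Q\in\calP$, and let $0<r<I^*\le\infty$. There are a set $U\subseteq\calP$ and a number $c=c(P,Q,r)>0$ such that
\begin{equation}\label{eq:split}
 \begin{gathered}
 U\text{ is rejected at rate $r$ under $Q$},\\
 \calP\setminus U\text{ is rejected at rate $c$ under $P$}.
 \end{gathered}
\end{equation}
\end{theorem}
\seeproof{app:growth}

The two bets are selected only in the analysis. The processes \eqref{eq:M} do not depend on $P$, $Q$ or $r$.

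\subsection{A generic upper bound}

\begin{theorem}[Late-change delay bound]\label{thm:delay}
Let $\calP$ be arbitrary and let $P,Q\in\calP$. Let $r,c>0$ satisfy \eqref{eq:split} for some $U$; by Theorem~\ref{thm:growth}, every $r\in(0,I^*)$ has such a $c$. Suppose that the positive integers $T_\alpha,d_\alpha$ satisfy
\begin{equation}\label{eq:cond}
 cT_\alpha+\log w_1\ge L_\alpha,
 \qquad
 rd_\alpha+\log w_{T_\alpha+1}\ge L_\alpha
\end{equation}
for all small $\alpha$. Then
\[
 \bbP_{P,Q}^{T_\alpha}(\tau_\alpha^w\le T_\alpha+d_\alpha)\longrightarrow1.
\]
\end{theorem}
\seeproof{app:delay}

\begin{corollary}[ARL and PFA late-change delay]\label{cor:delay}
Let $\calP$ be arbitrary, let $0<I^*<\infty$, and suppose $T_\alpha/L_\alpha\to\infty$. For every $\eps>0$, each of the bounds
\[
 \tau_\alpha^{\mathrm{ARL}}-T_\alpha\le(1+\eps)\frac{L_\alpha}{I^*}+1,
 \qquad
 \tau_\alpha^{\mathrm{PFA}}-T_\alpha\le(1+\eps)\frac{L_\alpha-\log\pi_{T_\alpha+1}}{I^*}+1
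\]
holds with $\bbP_{P,Q}^{T_\alpha}$-probability tending to one. The probabilities of an alarm by time $T_\alpha$ are at most $\alpha T_\alpha$ and $\alpha$, respectively. The limits persist conditionally on no such alarm, provided that $\alpha T_\alpha\to0$ in the ARL case.
\end{corollary}
\seeproof{app:delay}

For $\pi_s\propto1/(s\log^2(es))$, the PFA numerator is $L_\alpha+\log T_\alpha+2\log\log(eT_\alpha)+O(1)$. Because the bets have bounded logarithms, the ARL bound also holds in expectation.

\begin{corollary}[CADD]\label{cor:cadd}
In the setting of Corollary~\ref{cor:delay}, if $\alpha T_\alpha\to0$, then
\[
 \E_{P,Q}^{T_\alpha}\bigl[\tau_\alpha^{\mathrm{ARL}}-T_\alpha\bigm|\tau_\alpha^{\mathrm{ARL}}>T_\alpha\bigr]
 \le(1+o(1))\frac{L_\alpha}{I^*}.
\]
\end{corollary}
\seeproof{app:delay}

\subsection{Recovering the constants of a witness basis}

The value of $c$ plays no role in the corollaries, but it matters in \eqref{eq:cond} when $T_\alpha$ is of order $L_\alpha$. \citet{SR26} obtain a specific value from the following hypothesis, their Definition~6.8. Write $\Phi_K(S)=\inf_{R\in K}\KL(S\|R)$, and take closures and complements within $\calP$, equipped with the weak topology.

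\begin{definition}[Witness basis]\label{def:basis}
Open sets $B_1,B_2,\ldots\subseteq\calP$ form a \emph{countable local REGROW witness basis} if:
\begin{itemize}
\item[(i)] whenever $G\subseteq\calP$ is open and $P\in G$, some $j$ has $P\in B_j\subseteq\overline B_j\subseteq G$;
\item[(ii)] each $\overline B_j$ is compact;
\item[(iii)] each $B_j^c$ has a nondecreasing e-process $E^j$ such that, for all $S\in B_j$, we have $\liminf_nn^{-1}\log E_n^j\ge\Phi_{B_j^c}(S)$ almost surely under $\bbP_S^\infty$.
\end{itemize}
\end{definition}

Their constant is the growth rate assumed in (iii). To inherit it, we mix in the assumed processes, as they do. Put $\widetilde M_{s:t}^R=1$ for $t<s$, and
\begin{equation}\label{eq:Mtilde}
 \widetilde M_{s:t}^R=\frac12M_{s:t}^R+
 \sum_{j\le t-s+1:\ R\notin B_j}2^{-j-1}E_{t-s+1}^j(X_s,\ldots,X_t),
 \qquad t\ge s.
\end{equation}

\begin{theorem}[The bound with witness constants]\label{thm:witness}
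Suppose that $\calP$ has a witness basis, and use $\widetilde M$ in place of $M$. The detector remains measurable, and Theorem~\ref{thm:valid} remains true. Let $P,Q\in\calP$ and $0<\eta_{\mathrm{in}}<I^*<\infty$. Then some $j$ satisfies
\begin{equation}\label{eq:j}
 P\in B_j,\qquad\Phi_{\overline B_j}(Q)\ge I^*-\eta_{\mathrm{in}}/2.
\end{equation}
For every such $j$, we have $\Phi_{B_j^c}(P)>0$, and \eqref{eq:split} holds with
\[
 U=B_j,\qquad r=I^*-\eta_{\mathrm{in}},\qquad\text{and any }c\in\bigl(0,\Phi_{B_j^c}(P)\bigr).
\]
For these $r$ and $c$, condition \eqref{eq:cond} implies $\bbP_{P,Q}^{T_\alpha}(\tau_\alpha^w\le T_\alpha+d_\alpha)\to1$.
\end{theorem}
\seeproof{app:witness}

Theorems~6.11 and~6.13 of \citet{SR26} are the case
\[
 c=\Phi_{B_j^c}(P)-\eta_{\mathrm{out}},
 \qquad
 d_\alpha=\left\lceil(1+\eps)\frac{L_\alpha-\log w_{T_\alpha+1}}{I^*}\right\rceil,
\]
where $0<\eta_{\mathrm{out}}<\Phi_{B_j^c}(P)$. If $\Phi_{B_j^c}(P)=\infty$, then $c$ is read as any finite positive number.

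\begin{remark}[Classes with no witness basis]
The class of all laws on $\mathbb R$ has no witness basis. For some $\gamma>0$, a given neighborhood of $P$ contains $(1-\gamma)P+\gamma\delta_x$ for all $x\in\mathbb R$. It is therefore not tight, and its closure is not compact. Corollaries~\ref{cor:delay} and~\ref{cor:cadd} still apply to this class.
\end{remark}

\section{Detection-delay lower bound}\label{sec:lower}

For completeness we record why the constant $1/I^*$ is optimal. The result is from \citet[Theorem~7.1 and Appendix~B.4]{SR26}, and the proof is the usual change of measure \citep{L98}. Neither is new.

\begin{theorem}[Pointwise lower bound]\label{thm:lower}
Let $0<I^*<\infty$, let $\eps\in(0,1)$, and put $d_\alpha=\lfloor(1-\eps)L_\alpha/I^*\rfloor$. Let $\tau_\alpha$ be stopping times such that either
\begin{itemize}
\item[(a)] $\bbP_P^\infty(\tau_\alpha<\infty)\le\alpha$; or
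\item[(b)] $\bbP_P^\infty(\tau_\alpha\le N)\le\alpha N$ for all $N$, and $\log T_\alpha=o(L_\alpha)$.
\end{itemize}
Then $\bbP_{P,Q}^{T_\alpha}(T_\alpha<\tau_\alpha\le T_\alpha+d_\alpha)\to0$.
\end{theorem}
\seeproof{app:lower}

Thus, when $T_\alpha/L_\alpha\to\infty$ and $\log T_\alpha=o(L_\alpha)$, the ARL detector is first-order optimal over every class $\calP$. So is the PFA detector with $\pi_s\propto1/(s\log^2(es))$.

\section{Conclusion}

The uniform growth needed by a non-partitioned e-detector follows from two laws of large numbers, one on each side of a hyperplane. This gives the optimal late-change delay with no regularity assumption on $\calP$. Like the general construction of \citet{SR26}, ours establishes existence and is not designed for computation, since a good bet may appear very late in the list $\calG$. Their explicit detectors for particular models, including Markov chains, are outside the scope of this paper.

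\appendix

\section{Proofs of the main results}

We drop the subscript $\alpha$ from $T$, $d$, $L$ and $\tau$.

\subsection{Finite-sample validity}\label{app:valid}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $\sigma$ be a stopping time, with values at $\sigma=\infty$ defined as monotone limits. By (M),
\[
 M_{s:\sigma}^R\le\ind\{\sigma<s\}+\ind\{\sigma\ge s\}M_{s:\infty}^R,
 \qquad
 D_\sigma^w\le\sum_{s\ge1}w_s\ind\{\sigma\ge s\}M_{s:\infty}^R.
\]
The event $\{\sigma\ge s\}$ lies in $\calF_{s-1}$. Under $\bbP_R^\infty$, the variable $M_{s:\infty}^R$ is independent of $\calF_{s-1}$ and has mean at most one. This gives the $s$-delay property, and also
\[
 \E_R^\infty D_\sigma^w\le\sum_{s\ge1}w_s\bbP_R^\infty(\sigma\ge s).
\]
The right side equals $\E_R^\infty\sigma$ for the ARL weights, and is at most one for the PFA weights.

For $\sigma=\tau\wedge N$, the left side is at least $\bbP_R^\infty(\tau\le N)/\alpha$. So $\bbP_R^\infty(\tau\le N)$ is at most $\alpha$ in the PFA case, and at most $\alpha\min\{N,\E_R^\infty\tau\}$ in the ARL case. Now let $N\to\infty$. This gives the PFA bound, and it gives $\E_R^\infty\tau^{\mathrm{ARL}}\ge1/\alpha$ if $\tau^{\mathrm{ARL}}$ is almost surely finite. Otherwise that mean is infinite.
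\end{proof}

\subsection{Uniform growth}\label{app:growth}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Let $g=g_k$ and $n\ge k$, and keep only the term of \eqref{eq:M} indexed by $(n,k)$. Whenever $Rg\le b$,
\begin{equation}\label{eq:oneterm}
 \frac1n\log M_{1:n}^R\ge\frac1n\sum_{i=1}^n\log g(X_i)-\log b-\frac{\log(n^2(n+1))}n.
\end{equation}
The right side does not involve $R$. By the law of large numbers, it converges under $\bbP_S^\infty$ to $S\log g-\log b>r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
By \eqref{eq:dv}, some $g\in\calG$ has $Q\log g-\log Pg>r$. Choose $b>Pg$ so close to $Pg$ that $Q\log g-\log b>r$. By Lemma~\ref{lem:half}, the set
\[
 U=\{R\in\calP:Rg\le b\}
\]
is rejected at rate $r$ under $Q$.

Since $g$ is bounded, the expansion $\log(1-x)=-x+O(x^2)$ gives
\[
 P\log(m-g)-\log(m-b)=\frac{b-Pg}m+O(m^{-2})\qquad(m\to\infty).
\]
Fix an integer $m>\max\{b,\max_{\bbH}g\}$ for which this quantity is positive, and call it $2c$. The function $h=m-g$ belongs to $\calG$, and every $R\in\calP\setminus U$ has $Rh<m-b$. By Lemma~\ref{lem:half}, applied to $h$ and $m-b$, the set $\calP\setminus U$ is rejected at rate $c$ under $P$.
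\end{proof}

\subsection{Late-change upper bounds}\label{app:delay}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Suppose that $M_{T+1:T+d}^R\ge e^{rd}$ for all $R\in U$, and that $M_{1:T}^R\ge e^{cT}$ for all $R\in\calP\setminus U$. By monotonicity and \eqref{eq:cond}, every $R\in\calP$ then satisfies
\[
 \sum_{s=1}^{T+d}w_sM_{s:T+d}^R\ge w_1M_{1:T}^R+w_{T+1}M_{T+1:T+d}^R\ge e^L,
\]
so $\tau\le T+d$. The two blocks are i.i.d.\ from $P$ and from $Q$, respectively. Hence
\begin{equation}\label{eq:tail}
 \bbP_{P,Q}^T(\tau>T+d)\le
 \bbP_Q^\infty\Bigl(\inf_{R\in U}M_{1:d}^R<e^{rd}\Bigr)
 +\bbP_P^\infty\Bigl(\inf_{R\in\calP\setminus U}M_{1:T}^R<e^{cT}\Bigr).
\end{equation}
Since $w_s\le1$, condition \eqref{eq:cond} forces $T,d\to\infty$. Both terms therefore vanish by \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:delay}]
Apply Theorem~\ref{thm:delay} with $r=I^*/(1+\eps)$ and $d=\lceil(L-\log w_{T+1})/r\rceil$. The second inequality in \eqref{eq:cond} holds by construction. The first holds eventually, because $w_1$ is fixed and $T/L\to\infty$. The laws $\bbP_{P,Q}^T$ and $\bbP_P^\infty$ coincide on $\calF_T$, so Theorem~\ref{thm:valid} bounds the probability of $\{\tau\le T\}$. Finally, conditioning on an event whose probability tends to one preserves the limits.
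\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cadd}]
Fix $r\in(0,I^*)$, take $U$ and $c$ from the proof of Theorem~\ref{thm:growth}, and put $d=\lceil L/r\rceil$. For small $\alpha$, \eqref{eq:tail} applies with any $n\ge d$ in place of $d$. Apply Hoeffding's inequality to the bounded summands in \eqref{eq:oneterm}, once for $g$ and once for $h$. This gives a constant $\kappa>0$ such that, for all small $\alpha$,
\[
 \bbP_{P,Q}^T(\tau>T+n)\le e^{-\kappa n}+e^{-\kappa T},\qquad n\ge d.
\]
Since $g_1=1$, we have $M_{s:t}^R\ge1/2$, and so $\tau\le\lceil2e^L\rceil$ on every path. Summing the tail probabilities and using $T/L\to\infty$,
\[
 \E_{P,Q}^T(\tau-T)^+\le d+\sum_{n\ge d}e^{-\kappa n}+\lceil2e^L\rceil e^{-\kappa T}=d+o(1).
\]
Divide by $\bbP_{P,Q}^T(\tau>T)\ge1-\alpha T\to1$. The upper limit of the CADD divided by $L$ is then at most $1/r$, and we let $r\uparrow I^*$.
\end{proof}

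\subsection{Information lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $F=\{T<\tau\le T+d\}\in\calF_{T+d}$. Under (a) or (b), $\bbP_P^\infty(F)\le e^{-L+o(L)}$. On $\calF_{T+d}$, the density of $\bbP_{P,Q}^T$ with respect to $\bbP_P^\infty$ is $\Lambda=\prod_{i=T+1}^{T+d}(dQ/dP)(X_i)$. Therefore
\[
 \bbP_{P,Q}^T(F)\le e^{(1-\eps/2)L}\,\bbP_P^\infty(F)+\bbP_{P,Q}^T\bigl(\log\Lambda>(1-\eps/2)L\bigr).
\]
The first term tends to zero. So does the second, since $L^{-1}\log\Lambda\to1-\eps$ in probability by the law of large numbers.
\end{proof}

\section{Witness constants}\label{app:witness}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
\emph{Validity.}
For $R\notin B_j$, the process $E^j$ is nondecreasing with $\E_R^\infty E_n^j\le1$. By monotone convergence, $\widetilde M$ has property (M). At time $t$, the sets $B_1,\ldots,B_t$ cut $\calP$ into finitely many cells, and on each cell the added terms in \eqref{eq:Mtilde} do not depend on $R$. So the infima over $R$ remain measurable. The proofs of Theorem~\ref{thm:valid} and of \eqref{eq:tail} use nothing else about the processes. The proof of Lemma~\ref{lem:half} also applies, because $\widetilde M\ge M/2$.

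\emph{The index $j$.}
By \eqref{eq:dv}, there is a $g\in\calG$ for which the weakly open set
\[
 \{R\in\calP:Q\log g-\log Rg>I^*-\eta_{\mathrm{in}}/2\}
\]
contains $P$. Applying (i) to this set gives an index $j$, which satisfies \eqref{eq:j} by \eqref{eq:dv}. Now fix any $j$ satisfying \eqref{eq:j}. The open set $B_j$ contains all members of $\calP$ that are close enough to $P$ in total variation. Pinsker's inequality then gives $\Phi_{B_j^c}(P)>0$.

\emph{The two rates.}
For $n\ge j$ and all $R\notin B_j$, we have $\widetilde M_{1:n}^R\ge2^{-j-1}E_n^j$. By (iii), $B_j^c$ is rejected under $P$ at every rate $c<\Phi_{B_j^c}(P)$.

Each $R\in\overline B_j$ has $\KL(Q\|R)>r$. By \eqref{eq:dv}, it lies in an open half-space $\{R':R'g<b\}$ with $g\in\calG$ and $Q\log g-\log b>r$. By (ii), finitely many of these half-spaces cover $\overline B_j$. Lemma~\ref{lem:half} then shows that $B_j$ is rejected at rate $r$ under $Q$. This proves \eqref{eq:split}, and the delay bound follows from \eqref{eq:tail} as before.
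\end{proof}

\end{document}
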